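# THE VALUE FUNCTION AND THE RATE OF CONVERGENCE OF THE AUGMENTED LAGRANGIAN METHOD UNDER HIDDEN CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the augmented Lagrangian method with exactly solved subproblems, for problems that become locally convex after augmentation with a parameter $r$ ($r=0$ for convex programs). The penalty parameters $c_k$ may form any sequence with $\inf c_k>2r$. For $C^2$ nonlinear programs whose primal iterates stay away from the boundary of the localizing set, the ratio of successive multiplier errors is at most $\max\{r/(c_k-r),\kappa/(c_k+\kappa)\}+o(1/c_k)$, with an explicit finite $\kappa$. No constraint qualification, strict complementarity or second-order sufficiency is needed, and under the Jacobian uniqueness conditions the known eigenvalue bound is recovered. We then obtain exact rates for conic constraints, from an epi-derivative of the value function of order $s>1$, where $s<2$ if $r>0$. If this derivative exists, is bounded on the unit normals to the multiplier set, and has no interval of eigenvalues, then the multiplier error divided by the $(s-1)$-th power of the constraint residual converges to an eigenvalue or to zero. A positive limit determines the rate and its leading constant. For convex problems with a globally subanalytic value function, every nonterminating run has such an exact rate.

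*Mathematics subject classification:* 90C30, 90C31, 49J52.

*Key words:* Augmented Lagrangian method, Rate of convergence, Value function, Epi-derivative, Degenerate problems.

## 1. Introduction

This paper concerns the problem

$$\min\ f(x)\quad\text{s.t.}\quad G(x)\in K,\quad x\in X, \tag{1.1}$$

where $X\subset\mathbb R^n$ is closed, $f:X\to\mathbb R$ and $G:X\to\mathbb R^m$ are continuous, and $K$ is a closed convex cone with polar $K^\circ$. We speak of a *nonlinear program* when $K=\{0\}^q\times\mathbb R_-^{m-q}$. The set $X$ may describe constraints that are not penalized, or a neighborhood to which the subproblems are confined. The Lagrangian is $L(x,y)=f(x)+\langle y,G(x)\rangle$. The augmented Lagrangian and the value function are

$$\begin{aligned}L_c(x,y)&=f(x)+\frac1{2c}\big(\|\Pi_{K^\circ}(y+cG(x))\|^2-\|y\|^2\big)\\&=\min_u\Big\{f(x)-\langle y,u\rangle+\frac c2\|u\|^2: G(x)+u\in K\Big\},\end{aligned} \tag{1.2}$$

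$$p(u)=\inf\{f(x):x\in X,\ G(x)+u\in K\}. \tag{1.3}$$

The augmented Lagrangian method (ALM) of Hestenes [9] and Powell [15] proceeds as follows.

**Step 0.** Choose $y^0\in\mathbb R^m$ and put $k=0$.

**Step 1.** Choose $c_k>0$ and find $x^{k+1}\in\operatorname{argmin}_{x\in X}L_{c_k}(x,y^k)$.

**Step 2.** Put $y^{k+1}=\Pi_{K^\circ}(y^k+c_kG(x^{k+1}))$, increase $k$ by one, and return to Step 1.

The *residual* $u^{k+1}=(y^k-y^{k+1})/c_k$ is the minimizer in (1.2) at $(x^{k+1},y^k)$.

For equality constraints, Bertsekas [2, Proposition 2.7] bounded the rate of ALM by the eigenvalues $\lambda_i$ of $\nabla^2p(0)$. Zhang, Zhang and Wu [25, Theorem 4.2] proved this bound in the presence of inequalities. They assume the Jacobian uniqueness conditions: linear independence of the active gradients, strict complementarity and second-order sufficiency. For sufficiently large nondecreasing $c_k\to c_*$ and suitable $y^0$, they obtain

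$$\limsup_{k\to\infty}\frac{\|y^{k+1}-y^*\|}{\|y^k-y^*\|}\le\max_i\Big|\frac{\lambda_i}{c_*+\lambda_i}\Big|, \tag{1.4}$$

where $y^*$ is the multiplier and the right side is zero if $c_*=\infty$.

Linear convergence, without the constant in (1.4), is known under weaker hypotheses. Fernández and Solodov [7] need only second-order sufficiency, and noncriticality suffices for equality constraints [10]. Conic problems are treated in [8, 23, 24].

Explicit constants for degenerate problems come from the proximal point interpretation of Rockafellar [17]. For convex programs, a dual error bound with modulus $a$ gives the factor $a/\sqrt{a^2+c_*^2}$, see [4, 13, 17], and [12] for conditions ensuring such a bound. Rockafellar [19, 20] carried this approach to nonconvex problems under variational sufficiency, with a shortened multiplier step. Growth conditions of other orders give upper bounds of superlinear or sublinear type [11, 13]. Exact asymptotics at degenerate points are known for analytic gradient flows, through the work of Kurdyka, Mostowski and Parusiński [26] and of Choi and Hung [3].

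We replace the Jacobian uniqueness conditions by a local convexity condition with a parameter $r\ge0$ (Definition 2.1), and allow every penalty sequence with $\inf c_k>2r$. There are three results.

* Theorem 3.1 extends (1.4) to $C^2$ nonlinear programs with $L_r$ locally convex and primal cluster points interior to $X$. All three Jacobian uniqueness conditions may fail, and neither solutions nor multipliers need be isolated. The theorem also covers conic problems for which $p$ has a suitably bounded second epi-derivative. In the convex case its constant is then smaller than $a/\sqrt{a^2+c_*^2}$.

* Theorem 4.1 replaces the upper bound by an exact law. Let $s>1$, with $s<2$ if $r>0$. Under hypotheses on the $s$-th order epi-derivative of $p$, the quotient $\|y^k-y^*\|/\|u^k\|^{s-1}$ has a limit $e$. If $e>0$, it is an eigenvalue of that derivative and
$$y^k-y^*=e\|u^k\|^{s-2}u^k+o(\|y^k-y^*\|). \tag{1.5}$$
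For a constant penalty $c$ this means Q-order exactly $s-1$ if $s>2$, Q-factor exactly $e/(c+e)$ if $s=2$, and an exact power of $k$ if $s<2$. No analyticity or Łojasiewicz inequality is assumed, and the penalties may oscillate or grow arbitrarily fast.

* Theorem 4.2 treats globally subanalytic $p$. Every nonterminating run then satisfies (1.5) with $(s,e)$ in a finite set depending only on $p$ and $y^*$, except that for $r>0$ it may instead converge at least Q-linearly.

Two limitations should be noted. Ordinary second-order sufficiency does not imply our convexity condition, so the convergence theorem of [7] is not subsumed. For $r>0$ and $s=2$ we prove only the upper bound.

Comparing a function value with a power of the distance to the limit is an idea of [26]. Viewing descent as motion driven by shrinking sublevel sets appears in [5].

Section 2 develops the convexity condition and the basic properties of the iteration. Section 3 estimates the ratio constant, and Section 4 establishes the exact rates.

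## 2. Properties of the Augmented Lagrangian and the Value Function

Fix $r\ge0$ and let $P$ be the biconjugate of $p+\frac r2\|\cdot\|^2$.

**Definition 2.1.** *Problem (1.1) is $r$-convex at $\bar y$ if $P$ is proper, $\bar y\in\partial P(0)$, and there is an open ball $Y$ centered at $\bar y$ (possibly $\mathbb R^m$) with the following property. Whenever $\partial P(u)$ meets $Y$, we have $P(u)=p(u)+\frac r2\|u\|^2$ and the infimum in (1.3) is attained.*

We call $\Lambda=\partial P(0)$ the multiplier set. Condition (b) below is the saddle point form of Rockafellar's variational sufficiency [19].

**Proposition 2.1.** *Problem (1.1) is $r$-convex at $\bar y$ in each of the following cases.*

*(a) $r=0$, $p$ is closed, proper and convex, its finite values are attained, and $\bar y\in\partial p(0)$.*

*(b) $r>0$, $X$ is compact and convex, $L_r(\cdot,y)$ is convex on $X$ for all $y\in Y$, and $L_r$ has a saddle point $(\bar x,\bar y)$ on $X\times\mathbb R^m$.*

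*(c) A $C^2$ nonlinear program satisfies the Jacobian uniqueness conditions at $(\bar x,\bar y)$, $r>\max\{0,-\min_i\lambda_i\}$, and $X$ is a sufficiently small closed ball around $\bar x$.*

*Proof.* In case (a), $P=p$.

In case (b), (1.2) gives $\min_XL_r(\cdot,y)=-P^*(y)$. Hence $\bar y$ minimizes $P^*$, that is, $\bar y\in\partial P(0)$. Let $v\in\partial P(u)\cap Y$, and let $Y'\subset Y$ be a closed ball around $v$. The minimax theorem gives $x\in X$ with $L_r(x,y)+\langle y,u\rangle\le P(u)$ for $y\in Y'$. Equality holds at $y=v$, so by concavity the inequality holds for all $y$. By (1.2) and biconjugation, the supremum of its left side is $f(x)+\frac r2\|u\|^2$ if $G(x)+u\in K$, and $+\infty$ otherwise. This proves the required equality and attainment.

In case (c), $p$ is $C^2$ near $0$ and $\nabla p(0)=\bar y$ by [25, Section 4]. Let $\tilde G$ be $G$ with its inactive components replaced by zero, and put $A=\mathcal J\tilde G(\bar x)$ and $H=\nabla^2_{xx}L(\bar x,\bar y)$. For $x$ near $\bar x$,
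$$p(-\tilde G(x))+\langle\bar y,\tilde G(x)\rangle\le L(x,\bar y).$$
Expanding to second order gives $\langle d,Hd\rangle\ge(\min_i\lambda_i)\|Ad\|^2$. Also $H$ is positive definite on $\ker A$. Thus $\nabla^2_{xx}L_r(\bar x,\bar y)=H+rA^\top A$ is positive definite. By strict complementarity $L_r$ is $C^2$ near $(\bar x,\bar y)$, so (b) applies. □

From now on the problem is $r$-convex at $\bar y$. A *run* is a sequence generated by ALM with $y^0\in Y$ and $c_k\ge\underline c$ for all $k$, where $\underline c>2r$. The threshold $2r$ is familiar from [2, 14], and the last assertion of the next lemma is a known property of Fejér monotone sequences [1, 18].

**Lemma 2.1.** *All subproblems of a run are solvable. For $k\ge1$, $u\in\mathbb R^m$ and $w\in\Lambda$,*

$$y^k+ru^k\in\partial P(u^k),\qquad f(x^k)=p(u^k)=P(u^k)-\tfrac r2\|u^k\|^2, \tag{2.1}$$

$$p(u)\ge p(u^k)+\langle y^k,u-u^k\rangle-\tfrac r2\|u-u^k\|^2, \tag{2.2}$$

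$$\|y^{k-1}-w\|^2\ge\|y^k-w\|^2+c_{k-1}(c_{k-1}-2r)\|u^k\|^2. \tag{2.3}$$

*Moreover, $u^k\to0$, $f(x^k)\to p(0)$, and $y^k$ converges to some $y^*\in\Lambda\cap Y$. Every cluster point of $(y^k-y^*)/\|y^k-y^*\|$ lies in the normal cone $N=N_\Lambda(y^*)$.*

*Proof.* Suppose $y^k\in Y$. By (1.2), the value of the subproblem is at least the minimum of $P(u)-\langle y^k,u\rangle+\frac{c_k-r}2\|u\|^2$. This function has a unique minimizer $\hat u$, characterized by
$$v:=y^k-(c_k-r)\hat u\in\partial P(\hat u). \tag{2.4}$$
Monotonicity gives $\langle v-\bar y,\hat u\rangle\ge0$, so $\|v-\bar y\|\le\|y^k-\bar y\|$ and $v\in Y$. By Definition 2.1 the lower bound is attained, and every solution of the subproblem yields $u^{k+1}=\hat u$. This proves (2.1) at $k+1$, and (2.2) follows because $P\le p+\frac r2\|\cdot\|^2$.

For $w\in\Lambda$, monotonicity also gives
$$\langle y^{k+1}-w,u^{k+1}\rangle\ge-r\|u^{k+1}\|^2. \tag{2.5}$$
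Expanding $\|y^{k+1}-w+c_ku^{k+1}\|^2$ yields (2.3). In particular $y^{k+1}\in Y$, which completes the induction.

By (2.3), $u^k\to0$ and $\{y^k\}$ is bounded. Its cluster points lie in $\Lambda$ by (2.1), so (2.3) implies convergence. The subgradient inequalities for $P$ at $0$ and at $u^k$ give $p(u^k)\to p(0)$. Finally, $\|y^*-w\|\le\|y^k-w\|$ means $2\langle y^k-y^*,w-y^*\rangle\le\|y^k-y^*\|^2$, which proves the last assertion. □

A run *terminates* if $y^k=y^*$ for some $k$. By (2.3) this happens as soon as $y^k\in\Lambda$.

**Remark 2.1.** If $\Lambda$ is a bounded subset of $Y$, there is $\delta>0$ such that $\partial P(u)\subset Y$ for $\|u\|\le\delta$. Since $\|\hat u\|\le\|y^k-\bar y\|/(c_k-r)$, the proof then works whenever $\|y^0-\bar y\|\le\delta\underline c/2$. Thus the starting region grows with the penalty, as in [25].

**Definition 2.2.** *For $s>1$ put*
$$\Delta^s_\tau(u)=s\tau^{-s}\big(p(\tau u)-p(0)-\tau\langle y^*,u\rangle\big).$$
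*If these functions epi-converge as $\tau\downarrow0$, their limit $p^{(s)}$ is the epi-derivative of order $s$ at $y^*$, and we set*
$$\kappa_s=\sup\{p^{(s)}(h):h\in N,\ \|h\|\le1\}.$$

The function $p^{(s)}$ is lower semicontinuous and positively homogeneous of degree $s$. If $p$ is $C^2$ near $0$, then $p^{(2)}(u)=\langle u,\nabla^2p(0)u\rangle$.

We use the following facts from [21, Theorems 7.6, 11.34 and 12.35]. Every sequence of functions has an epi-convergent subsequence. If closed proper convex functions epi-converge to a proper function, then their conjugates epi-converge to its conjugate (Wijsman's theorem). In that case the graphs of their subdifferentials converge to the graph of its subdifferential, and function values converge along convergent sequences in these graphs (Attouch's theorem).

## 3. The Ratio Constant of the Augmented Lagrangian Method

For a $C^2$ nonlinear program and a solution $x$, put $\mathcal K(x)=T_K(G(x))\cap\{y^*\}^\perp$ and
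$$q_x(h)=\inf_d\big\{\langle d,\nabla^2_{xx}L(x,y^*)d\rangle:\ \mathcal JG(x)d+h\in\mathcal K(x)\big\}.$$
This is the value function of the quadratic model at $x$. We first show that it is bounded above on the unit normals, without any constraint qualification.

**Lemma 3.1.** *Let a $C^2$ nonlinear program satisfy Proposition 2.1(b), and let $S\subset\operatorname{int}X$ be a compact set of solutions. Then $y^*$ is a KKT multiplier at each $x\in S$, and*
$$\kappa_S:=\max\big\{0,\ \sup\{q_x(h):x\in S,\ h\in N,\ \|h\|=1\}\big\}<\infty.$$

*Proof.* Let $x\in S$. By (1.2), $L_r(x,y)\le f(x)=p(0)$, with equality exactly when $y\in N_K(G(x))$. In that case $\nabla_xL_r(x,y)=\nabla_xL(x,y)$. Also, $y\in\Lambda$ exactly when $\min_XL_r(\cdot,y)=p(0)$. By convexity, $\Lambda$ therefore coincides within $Y$ with the polyhedron of KKT multipliers at $x$. Hence
$$N=\operatorname{range}\mathcal JG(x)+\mathcal K(x). \tag{3.1}$$
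By Hoffman's bound there is $C$ such that each $h\in N$ equals $w-\mathcal JG(x)d$ with $w\in\mathcal K(x)$ and $\|d\|\le C\|h\|$.

For $x'\in S$ near $x$ we have $\mathcal K(x)\subset\mathcal K(x')$. The remainder
$$h-(w-\mathcal JG(x')d)=(\mathcal JG(x')-\mathcal JG(x))d$$
lies in $N$ by (3.1) and has norm at most $\|h\|/2$. Decomposing successive remainders and summing gives $d'$ with $\mathcal JG(x')d'+h\in\mathcal K(x')$ and $\|d'\|\le2C\|h\|$. Compactness of $S$ completes the proof. □

**Theorem 3.1.** *Consider a nonterminating run with limit $y^*$, and suppose that one of the following holds.*

*(a) The epi-derivative $p^{(2)}$ exists at $y^*$, and $\kappa:=\kappa_2$ is finite.*

*(b) The problem is a $C^2$ nonlinear program satisfying Proposition 2.1(b), the set $S$ of cluster points of $\{x^k\}$ lies in $\operatorname{int}X$, and $\kappa:=\kappa_S$.*

*Then*
$$\frac{\|y^{k+1}-y^*\|}{\|y^k-y^*\|}\le\max\Big\{\frac r{c_k-r},\frac\kappa{c_k+\kappa}\Big\}+o\Big(\frac1{c_k}\Big)\qquad(k\to\infty). \tag{3.2}$$

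*Proof.* It suffices to show that every subsequence has a further subsequence satisfying (3.2). Put $\tau=\|(u^{k+1},y^{k+1}-y^*)\|$. We may assume
$$c_k\to c\in(2r,\infty],\qquad \tau^{-1}(u^{k+1},y^{k+1}-y^*)\to(u,y)\ne0.$$
Lemma 2.1 gives $y\in N$. By (2.5), $\langle w-y^*,u^{k+1}\rangle\le O(\tau^2)$ for $w\in\Lambda$, so $u\in N$.

Since $y^*\in\Lambda$, we have $\Delta^2_\tau\ge-r\|\cdot\|^2$. In case (a) this gives $p^{(2)}(0)=0$, so $\kappa\ge0$. Together with (2.2) it also shows that $\Delta_\tau^2(u^{k+1}/\tau)$ is bounded, and we may assume that it tends to a number $\pi$. Then (2.2) gives
$$\liminf\Delta^2_\tau(h_\tau)\ge\pi+2\langle y,h-u\rangle-r\|h-u\|^2\quad\text{whenever }h_\tau\to h. \tag{3.3}$$
We claim that
$$\kappa\|h\|^2\ge2\langle y,h\rangle-\langle y,u\rangle-r\|h-u\|^2\qquad\text{for all }h\in N. \tag{3.4}$$

In case (a), (3.3) holds with $p^{(2)}(h)$ on the left. As $p^{(2)}(u)\le\pi$, the choice $h=u$ shows that $p^{(2)}(u)=\pi$. For $h=\lambda u$ we obtain an inequality in $\lambda>0$ that is tight at $\lambda=1$. Differentiating there gives $\pi=\langle y,u\rangle$, and (3.4) follows.

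In case (b), the points of $S$ are solutions by Lemma 2.1, and we may assume $x^{k+1}\to x^*\in S$. Put $A=\mathcal JG(x^*)$ and $H=\nabla^2_{xx}L(x^*,y^*)$. Take any $d$ with $w:=Ad+h\in\mathcal K(x^*)$. The point $x^*+\tau d$ is feasible for the perturbation $\tau h_\tau=G(x^*)+\tau w-G(x^*+\tau d)$. Moreover $h_\tau\to h$, and
$$\Delta^2_\tau(h_\tau)\le2\tau^{-2}\big(L(x^*+\tau d,y^*)-L(x^*,y^*)\big).$$
Hence (3.3) yields
$$\langle d,Hd\rangle\ge\pi+2\langle y,h-u\rangle-r\|h-u\|^2. \tag{3.5}$$

To eliminate $\pi$ we expand at $x^{k+1}$, in the direction $-d$. Let $\alpha$ index the equalities and the inequalities with $y^*_i>0$. Change the other components of $y^*$ to a small negative number, obtaining $y'\in Y$. Near $x^*$, the convex function $L_r(\cdot,y')$ differs by a constant from
$$\ell(x)=L(x,y^*)+\tfrac r2\|G_\alpha(x)\|^2.$$
Since $\nabla\ell(x^*)=0$, we have $\ell\ge p(0)$ near $x^*$.

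For large $k$ in the subsequence, $G_\alpha(x^{k+1})=-u_\alpha^{k+1}$ and $\nabla_xL(x^{k+1},y^{k+1})=0$. The first identity gives $L(x^{k+1},y^*)-p(0)=\frac{\tau^2}2\Delta^2_\tau(u^{k+1}/\tau)$. Expanding $\ell(x^{k+1}-\tau d)\ge p(0)$ therefore gives
$$0\le\pi+2\langle y,Ad\rangle+\langle d,Hd\rangle+r\|(u+Ad)_\alpha\|^2.$$
Here $w_\alpha=0$. For $i\notin\alpha$, we have $y_i\ge0\ge w_i$ if $i$ is active at $x^*$, and $y_i=0$ otherwise. Thus $\langle y,w\rangle\le0$, and
$$\langle d,Hd\rangle\ge-\pi+2\langle y,h\rangle-r\|h-u\|^2. \tag{3.6}$$
Averaging (3.5) and (3.6) and taking the infimum over $d$ proves (3.4).

Now put $v=y+ru\in N$. With $h=\lambda v$ and $\lambda>0$, (3.4) reads $\langle v,u\rangle\ge(2\lambda-(\kappa+r)\lambda^2)\|v\|^2$. Optimizing over $\lambda$ gives $\|v\|^2\le(\kappa+r)\langle v,u\rangle$, that is,
$$\langle y+ru,\ y-\kappa u\rangle\le0. \tag{3.7}$$
So $y$ lies in the ball with diameter $[-ru,\kappa u]$. In particular $u\neq0$ and $\|y\|\le\max\{r,\kappa\}\|u\|$. If $c=\infty$, then $c_k$ times the left side of (3.2) tends to $\|y\|/\|u\|$, and (3.2) follows.

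If $c<\infty$, then $(y^k-y^*)/\tau\to\tilde y:=y+cu$, and (3.7) becomes
$$\Big\langle y+\frac r{c-r}\tilde y,\ y-\frac\kappa{c+\kappa}\tilde y\Big\rangle\le0.$$
Hence $\tilde y\ne0$ and $\|y\|\le\max\{r/(c-r),\kappa/(c+\kappa)\}\|\tilde y\|$, as required. □

Under the Jacobian uniqueness conditions, $\kappa_2=\max\{0,\max_i\lambda_i\}$. Apply the theorem to tails of the sequence, using Proposition 2.1(c), and let $r\downarrow\max\{0,-\min_i\lambda_i\}$. The result is (1.4), including the case $c_*=\infty$. For smooth convex programs no regularity condition remains.

**Corollary 3.1.** *Consider a $C^2$ convex nonlinear program on $X=\mathbb R^n$ that has a KKT point. Suppose that $\inf c_k>0$ and that ALM generates a nonterminating sequence with $\{x^k\}$ bounded. Then $y^k$ converges, and (3.2) holds with $r=0$ and $\kappa=\kappa_S<\infty$.*

*Proof.* Replace $X$ by a closed ball whose interior contains a primal KKT point and the closure of $\{x^k\}$. Proposition 2.1(b) holds for every $r>0$ with $Y=\mathbb R^m$. By (3.1), $\kappa_S$ does not depend on $r$. Let $r\downarrow0$ in (3.2). □

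**Remark 3.1.** In the setting of Proposition 2.1(a), suppose that $p^{(2)}$ exists and that $\operatorname{dist}(y,\Lambda)\le a\|u\|$ for $(u,y)\in\operatorname{gph}\partial p$ near $(0,y^*)$, where $a>0$. Then $\kappa_2\le a$, so
$$\frac{\kappa_2}{c+\kappa_2}\le\frac a{a+c}<\frac a{\sqrt{a^2+c^2}}.$$
Indeed, Attouch's theorem gives $\langle y,h\rangle\le a\|u\|\|h\|$ for $y\in\partial(\frac12p^{(2)})(u)$ and $h\in N$. Given $\varepsilon>0$, write $h=u+\varepsilon y$ with such a pair. Then $\|u\|\le\|h\|$, and $p^{(2)}(u)+\varepsilon\|y\|^2=\langle y,h\rangle\le a\|h\|^2$. As $\varepsilon\downarrow0$ we get $u\to h$, and so $p^{(2)}(h)\le a\|h\|^2$.

## 4. Exact Asymptotic Rates of the Multipliers

Fix $y^*\in\Lambda\cap Y$ and consider runs with this limit. In the proofs we subtract $p(0)+\langle y^*,\cdot\rangle$ from $p$ and translate the multipliers. Thus $y^*=0$ and $P\ge0=P(0)$. Define
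$$\tilde P=P+\tfrac r2\|\cdot\|^2,\qquad F=\tilde P^*,\qquad C_t=\{z:F(z)\le t\}.$$
Then $F\ge0$ and $C_0=\Lambda$. For $k\ge1$ put
$$z^k=y^k+2ru^k,\qquad t_k=F(z^k),\qquad\rho_k=\|z^k\|,\qquad a_k=\|u^k\|.$$
By (2.1), $u^k\in\partial F(z^k)$ and $t_k=\langle z^k,u^k\rangle-\tilde P(u^k)$. Since $0\le P(u^k)\le\langle y^k+ru^k,u^k\rangle$, we get
$$\tfrac r2a_k^2\le t_k\le\langle z^k,u^k\rangle. \tag{4.1}$$
Hence $t_k\to0$. If $t_k=0$, then $y^k=z^k\in\Lambda$ and the run terminates.

Let $\chi=\underline c/(\underline c-2r)$ and $\theta=2r(\chi+2)$. The shift by $2ru^k$ makes the nonconvex iteration obey the inequalities of a convex proximal iteration, up to a telescoping term.

**Lemma 4.1.** *The sequences $a_k$ and $t_k$ are nonincreasing, and*
$$\langle u^{k+1},z^k-z^{k+1}\rangle\ge a_{k+1}\big(\rho_k-\rho_{k+1}-\theta(a_k-a_{k+1})\big), \tag{4.2}$$
$$t_j-t_k\ge a_k\big((\rho_j-\theta a_j)-(\rho_k-\theta a_k)\big)\qquad(1\le j\le k). \tag{4.3}$$

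*Proof.* Write $\delta=u^k-u^{k+1}$. Monotonicity of $\partial P$ gives $c_k\langle u^{k+1},\delta\rangle+r\|\delta\|^2\ge0$, which implies
$$\|\delta\|^2\le\chi(a_k^2-a_{k+1}^2).$$
Substituting $P(u^{k+1})\ge P(u^k)-\langle y^k+ru^k,\delta\rangle$ into the formula for $t_k$ gives
$$t_k-t_{k+1}\ge(c_k-2r)a_{k+1}^2+\tfrac r2\|u^k+u^{k+1}\|^2.$$
So both sequences are nonincreasing.

For (4.2) we may assume $a_{k+1}>0$. Let $1-g$ be the cosine of the angle between $u^k$ and $u^{k+1}$. From $2a_ka_{k+1}g\le\|\delta\|^2$ we get $a_{k+1}g\le\chi(a_k-a_{k+1})$. As $g\le2$, it follows that $a_kg\le(\chi+2)(a_k-a_{k+1})$. Since $z^k-z^{k+1}=(c_k-2r)u^{k+1}+2ru^k$,
$$\|z^k-z^{k+1}\|-\frac{\langle u^{k+1},z^k-z^{k+1}\rangle}{a_{k+1}}\le2ra_kg\le\theta(a_k-a_{k+1}).$$
This proves (4.2).

By convexity, $t_i-t_{i+1}$ is at least the right side of (4.2) at index $i$. It is also nonnegative, so the factor $a_{i+1}$ in front may be replaced by $a_k$ for $i<k$. Summing gives (4.3). □

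Call $s>1$ *admissible* if $r=0$ or $s<2$. For such $s$ put $l=s/(s-1)$ and $B_t=t^{-1/l}C_t$. By (4.1),
$$ra_k\le\sqrt{2rt_k}=o(t_k^{1/l}). \tag{4.4}$$

**Lemma 4.2.** *Let $s$ be admissible and let $p^{(s)}$ exist. Then $\tilde P_\tau:=\tau^{-s}\tilde P(\tau\,\cdot)$ epi-converges to $p^{(s)}/s$, which is therefore convex and nonnegative. As $t\downarrow0$, the sets $B_t$ converge to $B=\{\Phi\le1\}$, where $\Phi=(p^{(s)}/s)^*$.*

*Proof.* Let $Q$ be the epi-limit of $\tilde P_\tau$ along some sequence $\tau\downarrow0$. It is convex and nonnegative, and $Q(0)=0$. We have
$$\tilde P_\tau\le\Delta^s_\tau/s+r\tau^{2-s}\|\cdot\|^2, \tag{4.5}$$
so $Q\le p^{(s)}/s$.

Suppose $\partial Q(u)\neq\emptyset$. Attouch's theorem gives $u_\tau\to u$ and bounded $z_\tau\in\partial\tilde P_\tau(u_\tau)$ with $\tilde P_\tau(u_\tau)\to Q(u)$. The vectors $\tau^{s-1}z_\tau-r\tau u_\tau\in\partial P(\tau u_\tau)$ tend to $y^*\in Y$. Hence (4.5) is eventually an equality at $u_\tau$, and $p^{(s)}(u)/s\le Q(u)$. This extends to all of $\operatorname{dom}Q$ by lower semicontinuity of $p^{(s)}$ and continuity of $Q$ along segments from the relative interior. Thus $Q=p^{(s)}/s$.

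With $t=\tau^s$, the conjugate of $\tilde P_\tau$ is $t^{-1}F(t^{1/l}\cdot)$. It epi-converges to $\Phi$, and its sublevel set at height $1$ is $B_t$. Hence the outer limit of $B_t$ lies in $B$. The inner limit is closed and contains $\{\Phi<1\}$, which is dense in $B$ because $\Phi(0)=0$. □

**Definition 4.1.** *A number $e>0$ is an eigenvalue of $p^{(s)}$ if $en\in\partial(p^{(s)}/s)(n)$ for some unit vector $n$.*

Homogeneity gives $e=p^{(s)}(n)$. For convex $p$ of class $C^2$ and $s=2$, these are the positive eigenvalues of $\nabla^2p(0)$.

In the next two lemmas, $s$ is admissible and $p^{(s)}$ exists. We consider sequences of iterates that may be taken from *different* runs with the same $y^*$ and $\underline c$. We omit the index and mark the following iterate by a prime. For $t>0$ put
$$\zeta=\frac z{t^{1/l}},\qquad R=\frac{\rho-\theta a}{t^{1/l}},\qquad A=\frac{a\rho}t,\qquad\beta=\frac{\langle u,z\rangle}{a\rho},\qquad\lambda=\Big(\frac{t'}t\Big)^{1/l}.$$
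Then $0<\beta\le1$ and $\lambda\le1$. By (4.4), $R\le\|\zeta\|=R+o(1)$ as $t\to0$. Finally, let $e(R)=(R^l/l)^{s-1}$.

**Lemma 4.3.** *Consider a sequence of iterates with $0<t\to0$.*

*(i) Suppose $R\to\bar R\in(0,\infty)$. Then $\liminf A\ge l$, and $A\to l$ if and only if $\beta\to1$. In that event $e(\bar R)$ is an eigenvalue, and (1.5) holds along the sequence with $e=e(\bar R)$.*

*(ii) Suppose $t'>0$, and let $M$ be bounded numbers with $0<M\le\|\zeta\|$. Then*
$$M\le\|\zeta'\|\big(1-(1-\lambda)(1-\beta')\big)+o(1). \tag{4.6}$$

*Proof.* (i) Fix $\mu>0$. The points $\zeta\in B_t$ are bounded, so by Lemma 4.2 there are $w\in B_{\mu t}$ with $w-\zeta\to0$. The subgradient inequality for $F$ at $z$, tested at $(\mu t)^{1/l}w$, gives
$$\mu-1\ge A\big((\mu^{1/l}-1)\beta+o(1)\big).$$
Letting $\mu\uparrow1$ shows that $\liminf A\beta\ge l$ along every subsequence on which $A$ is bounded. Hence $\liminf A\ge l$, and $A\to l$ implies $\beta\to1$. Conversely, if $\beta\to1$, letting $\mu\downarrow1$ gives $\limsup A\le l$.

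In that event $a\sim lt/\rho\sim l\rho^{l-1}/\bar R^l$. Thus $a\to0$ and $z/a^{s-1}=e(\bar R)u/a+o(1)$. As $y=z+o(\rho)$ by (4.4), this is (1.5). Since $z/a^{s-1}\in\partial\tilde P_a(u/a)$, Attouch's theorem shows that $e(\bar R)$ is an eigenvalue.

(ii) Put $d=z/\rho$ and $n'=u'/a'$. The point $Md$ lies in $B_t$, so its distance to $B_{t'}$ tends to zero. Since $n'$ is normal to $B_{t'}$ at $\zeta'$,
$$M\langle n',d\rangle\le\|\zeta'\|\beta'+o(1).$$
By (4.2), $\rho(1-\langle n',d\rangle)\le\rho'(1-\beta')+\theta a$. Multiplying by $M/\rho\le t^{-1/l}$ gives
$$M(1-\langle n',d\rangle)\le\lambda\|\zeta'\|(1-\beta')+o(1).$$
The sum of the two displayed inequalities is (4.6). □

The next lemma is the main step. Close to the limit, no step of any length can carry $R$ downward across a level that does not correspond to an eigenvalue.

**Lemma 4.4.** *Let $M>0$, and suppose that $e(M)$ is not an eigenvalue. There is $\bar t>0$ such that every iterate with $0<t\le\bar t$ and $R\ge M$ satisfies $t'>0$ and $R'\ge M$.*

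*Proof.* Otherwise there is a sequence of iterates with $t\to0$ and $R\ge M$, such that either $t'=0$ throughout, or $t'>0$ and $R'<M$ throughout.

Suppose $t'=0$, so that $y'=z'=0$. If $r>0$, then $u'=0$ by (4.1). Hence $y=0$ and $\rho=2ra=o(t^{1/l})$, contradicting $R\ge M$. If $r=0$, then $z$ is a positive multiple of $u'\in\partial F(0)$. With $d=z/\rho$, this gives $\langle d,w\rangle\le\sigma^{1-1/l}/a'$ for all $w\in B_\sigma$. Letting $\sigma\downarrow0$ shows that $\langle d,w\rangle\le0$ on $B$, so $\operatorname{dist}(Md,B)=M$. This is impossible for small $t$, because $Md\in B_t$.

Suppose $t'>0$ and $R'<M$. By (4.6), $R'\to M$ and $(1-\lambda)(1-\beta')\to0$. Since $e(M)$ is not an eigenvalue, Lemma 4.3(i), applied to subsequences, gives $\limsup\beta'<1$ and $\liminf A'>l$. Hence $\lambda\to1$. By (4.3),
$$t-t'>a'M\big(t^{1/l}-t'^{1/l}\big).$$
Thus $\lambda<1$, and
$$\frac{A'M}{\|\zeta'\|}<\frac{\lambda^{-l}-1}{\lambda^{-1}-1}\to l.$$
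This contradicts $\liminf A'>l$. □

**Proposition 4.1.** *Let $s$ be admissible. Suppose that $p^{(s)}$ exists and that its set of eigenvalues has empty interior. Along every nonterminating run with limit $y^*$, $R_k$ has a limit $R_\infty\in[0,\infty]$. If $0<R_\infty<\infty$, then $e=e(R_\infty)$ is an eigenvalue and (1.5) holds.*

*Proof.* Lemma 4.4 applies to a dense set of levels $M>0$, and $\liminf R_k\ge0$. Hence $R_k$ converges in $[0,\infty]$.

Let $0<R_\infty<\infty$. By Lemma 4.3(i) it suffices to prove $\limsup A_k\le l$. Fix $\mu>1$, and let $j\le k$ be the first index with $t_j\le\mu^2t_k$. Then $j\to\infty$ as $k\to\infty$. Put $\xi=t_j/t_k$.

Along the indices $k$ with $\xi\ge\mu$, (4.3) gives
$$A_k\le(1+o(1))\frac{\xi-1}{\xi^{1/l}-1}\le(1+o(1))\,l\mu^2.$$
Along the other indices, $t_{j-1}>\mu t_j$. Apply (4.6) to the step from $j-1$ to $j$, with $M=\|\zeta^{j-1}\|$. It gives $\beta_j\to1$, and so $A_j\to l$. As $a_k\le a_j$,
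$$A_k\le A_j\,\xi\,\rho_k/\rho_j\le(1+o(1))\,l\mu.$$
Let $\mu\downarrow1$. □

**Theorem 4.1.** *Let $s$ be admissible. Suppose that $p^{(s)}$ exists at $y^*$, that $\kappa_s<\infty$, and that the set of eigenvalues of $p^{(s)}$ has empty interior.*

*(a) For every nonterminating run with limit $y^*$, the limit*
$$e=\lim_{k\to\infty}\frac{\|y^k-y^*\|}{\|u^k\|^{s-1}}$$
*exists and lies in $[0,\kappa_s]$. If $e>0$, it is an eigenvalue and (1.5) holds.*

*(b) Suppose $\Lambda=\{y^*\}$ and $\kappa_s>0$. Fix a penalty sequence with $\inf c_k>2r$ and a number $\varepsilon>0$. Every neighborhood of $y^*$ contains a nonempty open set of starting points whose runs do not terminate and have $e>\kappa_s-\varepsilon$. If there are finitely many eigenvalues, the set can be chosen so that $e=\kappa_s$.*

*Proof.* (a) If $R_\infty=0$, then $\|y^k\|=o(t_k^{1/l})$, while $a_k\ge t_k/\rho_k\ge t_k^{1/s}$ for large $k$. Hence $e=0$.

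If $R_\infty>0$, then $y^k=z^k+o(\rho_k)$, so any cluster point $d$ of $z^k/\rho_k$ lies in $N$. For $0<M<R_\infty$ we have $Md\in B$, and therefore $1\ge\Phi(Md)\ge M-\kappa_s/s$. Thus $R_\infty<\infty$, and Proposition 4.1 applies. The proof of Lemma 4.3(i) shows that $d$ is an eigenvector for $e$, so $e=p^{(s)}(d)\le\kappa_s$.

(b) Here $N=\mathbb R^m$, so $p^{(s)}$ is finite and continuous. Let the unit vector $n$ maximize it over the unit ball. Every subgradient at $n$ is normal to the ball, so homogeneity gives $\kappa_sn\in\partial(p^{(s)}/s)(n)$. Attouch's theorem provides $z_\tau\in\partial\tilde P(u_\tau)$ with
$$u_\tau/\tau\to n,\qquad z_\tau/\tau^{s-1}\to\kappa_sn,\qquad F(z_\tau)/\tau^s\to\kappa_s/l.$$
Start from $y^0=z_\tau+(c_0-2r)u_\tau$. By (2.4), $(u^1,z^1)=(u_\tau,z_\tau)$. As $\tau\downarrow0$ we have $y^0\to0$, $t_1\to0$ and $e(R_1)\to\kappa_s$.

Choose $M>0$ such that $e(M)\in(\kappa_s-\varepsilon,\kappa_s)$ is not an eigenvalue. For small $\tau$ we have $R_1>M$ and $0<t_1<\bar t$. These inequalities persist for nearby $y^0$. Indeed, $u^1$ depends continuously on $y^0$, and $P$ is continuous near $0$ because $\partial P(0)$ is nonempty and bounded. Lemma 4.4 now gives $t_k>0$ and $R_k\ge M$ for all $k$, so $e\ge e(M)$. For the last assertion take $\varepsilon$ small. □

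The law (1.5) reduces the iteration to a scalar recursion, from which the rates follow.

**Corollary 4.1.** *Let a nonterminating run satisfy (1.5) with $e>0$, and put $\sigma_k=\|y^k-y^*\|$. Then*
$$\sigma_k-\sigma_{k+1}\sim c_k(\sigma_{k+1}/e)^{1/(s-1)}. \tag{4.7}$$

*(i) If $s>2$, then $\sigma_{k+1}\sim e(\sigma_k/c_k)^{s-1}$.*

*(ii) If $s=2$, then $\sigma_{k+1}/\sigma_k\sim e/(c_k+e)$.*

*(iii) If $s<2$ and $c_k=o(T_k)$, where $T_k=\sum_{j<k}c_j$, then*
$$\sigma_k\sim e^{1/(2-s)}(\nu T_k)^{-1/\nu},\qquad\nu=\frac{2-s}{s-1}.$$

*Proof.* We have $y^k=y^{k+1}+c_ku^{k+1}$, and the angle between the two summands tends to zero. Hence $\sigma_k-\sigma_{k+1}\sim c_ka_{k+1}$. This gives (4.7), from which (i) and (ii) are immediate.

For (iii) put $b_k=\sigma_k^{-\nu}$ and $\xi_k=\sigma_k/\sigma_{k+1}-1$, so that $\xi_k\sim e^{-1-\nu}c_k/b_{k+1}$. For some $\varepsilon>0$ and all large $k$,
$$b_{k+1}-b_k=b_{k+1}\big(1-(1+\xi_k)^{-\nu}\big)\ge\varepsilon\min\{c_k,b_{k+1}\}.$$
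Since eventually $c_k\le\varepsilon T_k$, induction gives $b_k\ge\varepsilon'T_k$ for some $\varepsilon'>0$. Thus $\xi_k\to0$ and $b_{k+1}-b_k\sim\nu e^{-1-\nu}c_k$. Summation proves (iii). □

Theorem 4.1 gives no exact rate when $e=0$. We now show that for tame problems a suitable order always exists, apart from the Q-linear nonconvex case. The function $p$ is globally subanalytic if the data are semialgebraic. The same is true if $K$ is semialgebraic and $f,G$ are analytic near a compact semialgebraic set $X$.

We use the following facts [6]. Globally subanalytic sets are closed under first-order definitions and admit globally subanalytic selections. Such subsets of $\mathbb R$ are finite unions of points and intervals. Such functions of one variable are piecewise $C^1$, and near $0^+$ they either vanish or are asymptotic to a nonzero multiple of a rational power.

**Theorem 4.2.** *Let $p$ be globally subanalytic. Then $p^{(s)}$ exists at $y^*$ for every admissible rational $s$. The set $\Sigma$ of pairs $(s,e)$, with $s$ admissible and rational and $e$ an eigenvalue of $p^{(s)}$, is finite and involves at most $2m$ orders $s$. Every nonterminating run with limit $y^*$ satisfies one of the following.*

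*(a) The law (1.5) holds for some $(s,e)\in\Sigma$.*

*(b) $r>0$, and $\|y^{k+1}-y^*\|\le(1+\varepsilon c_k^2)^{-1/2}\|y^k-y^*\|$ for some $\varepsilon>0$ and all large $k$.*

*Proof.* *Step 1: the set $\Sigma$.* The distance from a fixed point to the epigraph of $\Delta^s_\tau$ is a bounded globally subanalytic function of $\tau$. It has a limit as $\tau\downarrow0$, so $p^{(s)}$ exists, and it is globally subanalytic.

Let $(e,n)$ and $(e',n')$ be as in Definition 4.1, for the same $s$. The subgradient inequality gives $e'\ge e-\frac{se}2\|n-n'\|^2$, and symmetrically. If the eigenvalues contained an interval, a $C^1$ selection $n(e)$ on a subinterval would give $|e-e'|=O(|e-e'|^2)$, which is absurd. So there are finitely many.

Now let $n,n'$ be eigenvectors of orders $s<s'$. Since $\Delta^s_\tau=(s/s')\tau^{s'-s}\Delta_\tau^{s'}$, we have $p^{(s)}(Mn')=0$ for all $M>0$. The subgradient inequality at $n$ then forces $\langle n,n'\rangle\le0$. At most $2m$ unit vectors in $\mathbb R^m$ have pairwise nonpositive inner products [16].

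*Step 2: choice of the order.* Suppose $r>0$ and $\liminf t_k/\rho_k^2>0$. Then (4.1) gives $\rho_k=O(a_k)$, so $\|y^k\|=O(a_k)$, and (2.3) yields (b).

In all other cases there is an infinite index set $I$ along which $z^k/\rho_k\to d$ and, if $r>0$, also $t_k/\rho_k^2\to0$. By (4.1), $y^k/\rho_k\to d$ along $I$, so $d\in N$. Define
$$\gamma(t)=\max\{\tau\in[0,1]:\operatorname{dist}(\tau d,C_t)\le\tau/2\}.$$
This function is globally subanalytic and nondecreasing. Also $\gamma(t_k)\ge\rho_k$ for large $k\in I$, so $\gamma(t)>0$ for $t>0$. As $t\downarrow0$, $\operatorname{dist}(\tau d,C_t)$ tends uniformly on $[0,1]$ to $\operatorname{dist}(\tau d,\Lambda)=\tau$. Hence $\gamma(t)\to0$, and $\operatorname{dist}(\gamma(t)d,C_t)=\gamma(t)/2$ for small $t$.

Write $\gamma(t)\sim\gamma_0t^{1/l}$ with $\gamma_0>0$ and $l>0$ rational. Since $\rho_k/t_k\ge1/a_k\to\infty$, we have $l>1$. If $r>0$, the choice of $I$ gives $l>2$. Thus $s=l/(l-1)$ is admissible, and Proposition 4.1 applies with $R_\infty\le\gamma_0$. Moreover $\operatorname{dist}(\gamma_0d,B)=\gamma_0/2$, so some $w\in B$ satisfies $\langle d,w\rangle>0$. Choose $w_t\in B_t$ with $w_t\to w$.

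*Step 3: $R_\infty>0$.* Fix $\eta\in(0,1)$ with $\underline c\ge2(1+\eta)r$. For $v\in C_{t_{i+1}}$ we have $\langle u^{i+1},y^{i+1}-v\rangle\ge-2ra_{i+1}^2$. Combining this with (2.5) at the multiplier $0$ gives $\langle u^{i+1},y^{i+1}-\eta v\rangle\ge-(1+\eta)ra_{i+1}^2$. Therefore
$$\|y^{i+1}-\eta v\|\le\|y^i-\eta v\|. \tag{4.8}$$

Suppose $R_\infty=0$, so that $\|y^k\|=o(t_k^{1/l})$. Fix $M>0$. For large $k\in I$ the number $t=(M\|y^k\|)^l$ is less than $t_k$. Let $j\ge k$ be the last index with $t_j\ge t$. Apply (4.8) with $v=t^{1/l}w_t$ for $k\le i<j$. This gives $2\eta\langle y^k-y^j,v\rangle\le\|y^k\|^2$, so
$$\langle y^k-y^j,w\rangle\le\frac{\|y^k\|}{2\eta M}+o(\|y^k\|).$$
The vector $y^j-y^{j+1}$ has length at most $2\|y^k\|$ and direction $n=u^{j+1}/a_{j+1}$. Since $\langle n,w_{t_{j+1}}\rangle\le\|\zeta^{j+1}\|\to0$, we get $\langle y^j-y^{j+1},w\rangle\le o(\|y^k\|)$. Finally, $t_{j+1}<t$ gives $\|y^{j+1}\|=o(\|y^k\|)$.

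Adding the three estimates and dividing by $\|y^k\|$ yields $\langle d,w\rangle\le1/(2\eta M)$. As $M$ is arbitrary, this contradicts $\langle d,w\rangle>0$. Hence $0<R_\infty<\infty$, and (a) follows from Proposition 4.1. □

By Theorem 3.1, the sublinear case of Corollary 4.1 cannot occur for the smooth nonlinear programs treated there. It does occur for linear semidefinite programs, as a chain of the type studied by Sturm [22] shows.

**Example 4.1.** Let $m\ge3$ and $K=\{0\}$. Let $X$ consist of the tuples $x=(X_1,\dots,X_{m-1})$ of positive semidefinite $2\times2$ matrices. Define $f$ and $G$ by
$$L(x,y)=\sum_{i=1}^{m-1}\Big\langle\begin{pmatrix}1&y_i\\y_i&y_{i+1}\end{pmatrix},X_i\Big\rangle-y_m.$$
The dual problem is strictly feasible, so Proposition 2.1(a) applies. Here $F(y)=y_m$ if $y_{i+1}\ge y_i^2$ for all $i$, and $F(y)=\infty$ otherwise. Thus $\Lambda=\{0\}$.

For $l=2^{m-1}$, the sets $B_t$ converge to $[-1,1]\times\{0\}$. Hence $p^{(s)}(u)=l^{1-s}|u_1|^s$ with $s=l/(l-1)$. Fix a penalty sequence with $\inf c_k>0$ and $c_k=o(T_k)$. Theorem 4.1(b) and Corollary 4.1 give open sets of starting points for which
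$$\|y^k\|\sim\big(l(l-2)T_k\big)^{-1/(l-2)}.$$
For $m=3$ and $c_k=k+1$ this reads $\|y^k\|\sim1/(2k)$, so $c_k\to\infty$ no longer produces superlinear convergence. Subtracting $\frac r2\|G(x)\|^2$ from $f$ gives a nonconvex problem with the same $P$, and the same conclusion holds when $\inf c_k>2r$.

## References

[1] H.H. Bauschke, M. Krishan Lal and X. Wang, Directional asymptotics of Fejér monotone sequences, *Optim. Lett.*, **17** (2023), 531–544.

[2] D.P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, 1982.

[3] B. Choi and P.-K. Hung, Thom's gradient conjecture for nonlinear evolution equations, arXiv:2405.17510.

[4] Y. Cui, D.F. Sun and K.-C. Toh, On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming, *Math. Program.*, **178** (2019), 381–415.

[5] A. Daniilidis and D. Drusvyatskiy, Sweeping by a tame process, arXiv:1412.8581.

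[6] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.*, **84** (1996), 497–540.

[7] D. Fernández and M.V. Solodov, Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition, *SIAM J. Optim.*, **22** (2012), 384–407.

[8] N.T.V. Hang, B.S. Mordukhovich and M.E. Sarabi, Augmented Lagrangian method for second-order cone programs under second-order sufficiency, arXiv:2005.04182.

[9] M.R. Hestenes, Multiplier and gradient methods, *J. Optim. Theory Appl.*, **4** (1969), 303–320.

[10] A.F. Izmailov, A.S. Kurennoy and M.V. Solodov, Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption, *Comput. Optim. Appl.*, **60** (2015), 111–140.

[11] B.W. Kort and D.P. Bertsekas, Combined primal-dual and penalty methods for convex programming, *SIAM J. Control Optim.*, **14** (1976), 268–294.

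[12] F.-Y. Liao, L. Ding and Y. Zheng, Inexact augmented Lagrangian methods for conic programs: Quadratic growth and linear convergence, arXiv:2410.22683.

[13] F.J. Luque, Asymptotic convergence analysis of the proximal point algorithm, *SIAM J. Control Optim.*, **22** (1984), 277–293.

[14] T. Pennanen, Local convergence of the proximal point algorithm and multiplier methods without monotonicity, *Math. Oper. Res.*, **27** (2002), 170–191.

[15] M.J.D. Powell, A method for nonlinear constraints in minimization problems, in: *Optimization*, Academic Press, (1969), 283–298.

[16] R.A. Rankin, The closest packing of spherical caps in $n$ dimensions, *Proc. Glasgow Math. Assoc.*, **2** (1955), 139–144.

[17] R.T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Math. Oper. Res.*, **1** (1976), 97–116.

[18] R.T. Rockafellar, Advances in convergence and scope of the proximal point algorithm, *J. Nonlinear Convex Anal.*, **22** (2021), 2347–2374.

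[19] R.T. Rockafellar, Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality, *Math. Program.*, **198** (2023), 159–194.

[20] R.T. Rockafellar, Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming, *Math. Program.*, **199** (2023), 375–420.

[21] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, 1998.

[22] J.F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. Optim.*, **10** (2000), 1228–1248.

[23] D.F. Sun, J. Sun and L.W. Zhang, The rate of convergence of the augmented Lagrangian method for nonlinear semidefinite programming, *Math. Program.*, **114** (2008), 349–391.

[24] S. Wang and C. Ding, Local convergence analysis of augmented Lagrangian method for nonlinear semidefinite programming, arXiv:2110.10594.

[25] Y. Zhang, J. Zhang and J. Wu, Characterizing the rate of convergence of the augmented Lagrange method for nonlinear programming, *J. Comput. Math.*, (2026), doi:10.4208/jcm.2510-m2024-0216.

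[26] K. Kurdyka, T. Mostowski and A. Parusiński, Proof of the gradient conjecture of R. Thom, *Ann. of Math.*, **152** (2000), 763–792.
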